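# A Short Proof of the Performance Guarantees for Minimax Forward and Backward Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When classification tasks drift slowly, the samples of each task are informative about its neighbors. Álvarez, Mazuelas, and Lozano quantified this effect for incremental minimax risk classifiers (IMRCs) through a risk bound with an explicit effective sample size (ESS). Their proof follows separately the errors of forward learning, of backward learning, and of their combination. This paper reduces the theorem to the single-task case by merging consecutive tasks until one is left. One exponential inequality holds for the whole sequence, and it survives each merge by a substitution of coefficients. In addition, we obtain the closed-form ESS and its three regimes from one scalar recursion, correcting a normalization and two intermediate inequalities in their published statement.

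## 1 Introduction

Many classification problems are met repeatedly over time, with few samples on each occasion and a distribution that changes gradually. Samples from nearby tasks then reduce the variance of what is learned, at the price of an error due to the change. The net benefit is measured by the ESS, the number of samples that a single task would need to reach the same guarantee.

Álvarez, Mazuelas, and Lozano [1] obtained such a guarantee for IMRCs, which build on minimax risk classifiers (MRCs) [3]. Their main result [1, Theorem 3] bounds the minimax risk of each task learned from both preceding and succeeding tasks, and [1, Theorem 4] makes the ESS explicit. Their Theorems 1 and 2 are the special cases without succeeding tasks. The journal version [2] extends the results to other learning scenarios. Our comparison is with the proofs in [1], the simplest known to us; we have not examined the appendices of [2].

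The proofs in [1, Appendices C, D, F, G] track three quantities: the sub-Gaussian parameter of the estimation error, the ESS, and a closed form for the ESS. Each is computed for forward learning, carried over by analogy to backward learning, and computed again for their combination. The sub-Gaussian computations also take the sampling errors to be independent of the changes between tasks. This can fail, because the law of a sample depends on its task.

This paper gives a proof that shortens the sequence of tasks while keeping one property of the whole sequence. Its contributions are the following.

- We prove the main theorem of [1], with the same constants, from one merging step and the single-task argument. No separate forward theorem is needed.
- We dispense with the independence of sampling errors and task changes.
- We derive the closed-form ESS from one scalar recursion, and all three regimes from one inequality.

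The merging operation is classical. It is a step of the Kalman filter [4] and of the two-filter smoother [5], the pruning step for Brownian motion on trees [6], and a series–parallel reduction in the electrical analogy for linear estimation [7, 8]. Joint sub-Gaussian bounds are known to be stable under linear maps and conditional sums; see, e.g., [9, Theorem 1]. The single-task argument comes from [1, 3], and the closed form and its verification by induction come from [1]. What we add is the choice of induction hypothesis and the treatment of the regimes. Every step is proved below.

**Notations.** Vectors are bold. Products, quotients, roots, absolute values, and the inequalities $\preceq,\prec$ act on them component by component. A random variable $Z$ is sub-Gaussian with parameter $\eta$ if $\mathbb E\,e^{a(Z-\mathbb EZ)}\le e^{a^2\eta^2/2}$ for all real $a$.

## 2 Preliminaries

This section recalls the setting of [1] and the quantities that appear in the risk bound.

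### 2.1 Problem formulation

There are $k$ tasks, given by random distributions $\mathrm p_1,\dots,\mathrm p_k$ on $\mathcal X\times\mathcal Y$ with $\mathcal Y$ finite. The tasks are *evolving*: the changes $\mathrm p_l-\mathrm p_{l-1}$ are independent and have zero mean. Given the distributions, all samples are independent, and $n_l$ of them are drawn from $\mathrm p_l$.

Let $\Phi:\mathcal X\times\mathcal Y\to\mathbb R^m$ be a feature mapping with $\|\Phi(x,y)\|_\infty\le M$. Let $\boldsymbol\tau_l$ be its average over the samples of task $l$, and put
$$\boldsymbol\tau_l^\infty=\mathbb E_{\mathrm p_l}\Phi,\qquad \boldsymbol w_l=\boldsymbol\tau_l^\infty-\boldsymbol\tau_{l-1}^\infty,\qquad \boldsymbol s_l=\boldsymbol\sigma_l^2/n_l .$$
The method uses vectors $\boldsymbol\sigma_l$ and $\boldsymbol d_l$ to assess the spread of the features and the size of the changes. The constant $\kappa>0$ is such that, for every component $i$,

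- $\Phi^{(i)}$ under $\mathrm p_l$ is sub-Gaussian with parameter $\kappa\sigma_l^{(i)}$;
- $w_l^{(i)}$ is sub-Gaussian with parameter $\kappa d_l^{(i)}$.

As in the proofs of [1], $\boldsymbol\sigma_l$ and $\boldsymbol d_l$ are non-random and $\boldsymbol 0\prec\boldsymbol\sigma_l\preceq M\boldsymbol 1$. They need not be the true standard deviations.

### 2.2 Minimax risk classifiers

A mean vector $\boldsymbol\tau$ and a confidence vector $\boldsymbol\lambda$ define an uncertainty set and its minimax risk,
$$\mathcal U(\boldsymbol\tau,\boldsymbol\lambda)=\{\mathrm p:|\mathbb E_{\mathrm p}\Phi-\boldsymbol\tau|\preceq\boldsymbol\lambda\},\qquad R(\mathcal U)=\inf_{\mathrm h}\sup_{\mathrm p\in\mathcal U}\ \mathbb E_{\mathrm p}\{1-\mathrm h(y|x)\},$$
where $\mathrm h$ ranges over randomized classification rules. The parameter of an MRC minimizes
$$F(\boldsymbol\mu;\boldsymbol\tau,\boldsymbol\lambda)=1-\boldsymbol\tau^{\mathrm T}\boldsymbol\mu+\varphi(\boldsymbol\mu)+\boldsymbol\lambda^{\mathrm T}|\boldsymbol\mu|,\qquad 
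\varphi(\boldsymbol\mu)=\sup_{x,\ \emptyset\ne\mathcal C\subseteq\mathcal Y}\frac{\sum_{y\in\mathcal C}\Phi(x,y)^{\mathrm T}\boldsymbol\mu-1}{|\mathcal C|}.$$
The benchmark for task $j$ is the MRC that knows $\boldsymbol\tau_j^\infty$ exactly. As in [1, Section 2.2], its parameter $\boldsymbol\mu_j^\infty$ minimizes $F(\,\cdot\,;\boldsymbol\tau_j^\infty,\boldsymbol 0)$, and the smallest minimax risk is the optimal value
$$R_j^\infty=F(\boldsymbol\mu_j^\infty;\boldsymbol\tau_j^\infty,\boldsymbol 0).\tag{1}$$

## 3 Forward and backward learning with performance guarantees

This section expresses the recursions of IMRCs through a single operation. It then states the risk bound and the growth of the ESS.

### 3.1 Forward and backward learning by merging tasks

We describe a task by a triple $T=(\boldsymbol\tau,\boldsymbol s,N)$ of a mean vector, a mean squared error vector, and an ESS. Initially $T_l=(\boldsymbol\tau_l,\boldsymbol s_l,n_l)$. *Merging* a neighbor $T'$ into $T$, across a change assessed by $\boldsymbol d$, gives
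$$T\oplus_{\boldsymbol d}T'=\left(\boldsymbol\tau+\frac{\boldsymbol s\,(\boldsymbol\tau'-\boldsymbol\tau)}{\boldsymbol s+\boldsymbol s'+\boldsymbol d^2},\ \ \Big(\frac1{\boldsymbol s}+\frac1{\boldsymbol s'+\boldsymbol d^2}\Big)^{-1},\ \ N+\Big(\frac1{N'}+\frac{\|\boldsymbol d^2\|_\infty}{M^2}\Big)^{-1}\right).\tag{2}$$
Starting from $T_1^{\rightharpoonup}=T_1$ and $T_k^{\leftharpoondown k}=T_k$, define
$$T_j^{\rightharpoonup}=T_j\oplus_{\boldsymbol d_j}T_{j-1}^{\rightharpoonup},\qquad 
T_j^{\leftharpoondown k}=T_j\oplus_{\boldsymbol d_{j+1}}T_{j+1}^{\leftharpoondown k},\qquad 
T_j^{\rightleftharpoons k}=T_j^{\rightharpoonup}\oplus_{\boldsymbol d_{j+1}}T_{j+1}^{\leftharpoondown k},\tag{3}$$
with $T_k^{\rightleftharpoons k}=T_k^{\rightharpoonup}$. We write $T_j^{\rightleftharpoons k}=(\boldsymbol\tau_j^{\rightleftharpoons k},\boldsymbol s_j^{\rightleftharpoons k},n_j^{\rightleftharpoons k})$, and likewise for the other triples.

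In their first two entries, the recursions (3) are exactly those of [1, Sections 3.1 and 4.1]. They say that $T_j^{\rightleftharpoons k}$ is obtained by repeatedly merging an end task into its neighbor and deleting it, first from the left and then from the right, until only task $j$ remains.

### 3.2 Performance guarantees and effective sample sizes

Our first result states that the remaining task obeys the single-task bound with sample size $n_j^{\rightleftharpoons k}$.

**Theorem 1.** In the setting of Section 2, let $\mathcal U_j^{\rightleftharpoons k}=\mathcal U\big(\boldsymbol\tau_j^{\rightleftharpoons k},\sqrt{\boldsymbol s_j^{\rightleftharpoons k}}\big)$. For each $j\in\{1,\dots,k\}$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$R(\mathcal U_j^{\rightleftharpoons k})\le R_j^\infty+\frac{M(\kappa+1)\sqrt{2\log(2m/\delta)}}{\sqrt{n_j^{\rightleftharpoons k}}}\,\|\boldsymbol\mu_j^\infty\|_1.\tag{4}$$
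The ESSs satisfy $n_1^{\rightharpoonup}=n_1$, $n_k^{\leftharpoondown k}=n_k$, $n_k^{\rightleftharpoons k}=n_k^{\rightharpoonup}$, and, for the other indices,
$$\begin{aligned}
n_j^{\rightharpoonup}&\ge n_j+G_j(n_{j-1}^{\rightharpoonup},\boldsymbol d_j),\\
n_j^{\leftharpoondown k}&\ge n_j+G_j(n_{j+1}^{\leftharpoondown k},\boldsymbol d_{j+1}),\\
n_j^{\rightleftharpoons k}&\ge n_j^{\rightharpoonup}+G_j(n_{j+1}^{\leftharpoondown k},\boldsymbol d_{j+1}),
\end{aligned}
\qquad\text{where }\ G_j(N,\boldsymbol d)=\frac{N\|\boldsymbol\sigma_j^2\|_\infty}{\|\boldsymbol\sigma_j^2\|_\infty+N\|\boldsymbol d^2\|_\infty}.\tag{5}$$

*Proof.* See Appendix A. ∎

This is [1, Theorem 3], and the case $k=j$ is [1, Theorem 1]. As in the proofs given there, the probability refers to one task at a time. Replacing $\delta$ by $\delta/k$ covers all tasks at once.

The next result measures the contribution of the tasks on each side of task $j$.

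**Theorem 2.** Suppose that $n_l\ge n>0$ and $\|\boldsymbol d_l^2\|_\infty\le d^2$ for all $l$, with $d>0$. Let
$$\gamma=\frac{nd^2}{M^2},\qquad \alpha=\frac{2}{\sqrt{1+4/\gamma}-1},\qquad g_t=\frac{(1+\alpha)^{2t+1}-1-\alpha}{\alpha(1+\alpha)^{2t+1}+\alpha}.$$
Then, for every $j$,
$$n_j^{\rightharpoonup}\ge n(1+g_{j-1}),\qquad n_j^{\rightleftharpoons k}\ge n_j^{\rightharpoonup}+ng_{k-j}\ge n(1+g_{j-1}+g_{k-j}).\tag{6}$$
In particular, for $j\ge2$ the two contributions satisfy
$$\begin{aligned}
g_{j-1}&\ge\frac{j-1}{3}, & g_{k-j}&\ge\frac{j(k-j)}{j+2(k-j)} &&\text{if }\ \gamma<1/j^2,\\
g_{j-1}&\ge\frac{2}{5\sqrt\gamma}, & g_{k-j}&\ge\min\Big\{\frac{4(k-j)}5,\frac{2}{5\sqrt\gamma}\Big\} &&\text{if }\ 1/j^2\le\gamma<1,\\
g_{j-1}&\ge\frac1{2\gamma}, & g_{k-j}&\ge\frac1{2\gamma} &&\text{if }\ \gamma\ge1\text{ and }j<k.
\end{aligned}$$

*Proof.* See Appendix B. ∎

For features bounded by one we may take $M=1$. Then $\gamma=nd^2$, and (6) gives the closed forms of [1, Theorems 2 and 4]. The first regime is as in [1]. The second gives the bound $n_j^{\rightleftharpoons k}\ge n(1+2/(5\sqrt\gamma))$ of [1] from forward learning alone. The third improves $n(1+2/(3\gamma))$ to $n(1+1/\gamma)$.

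Theorem 2 departs from the printed statement of [1, Theorem 4] in three places. Appendix C shows that the printed version fails in each of them.

1. If a value $M<1$ is used in (4), then $nd^2$ must be divided by $M^2$.
2. The third regime requires $j<k$, which the proof in [1] also assumes.
3. In the second regime, the intermediate inequality $n_j^{\rightleftharpoons k}\ge n_j^{\rightharpoonup}+n/(5\sqrt\gamma)$ requires enough succeeding tasks. Theorem 2 gives it when $k-j\ge1/(4\sqrt\gamma)$.

## 4 Conclusion

Forward learning, backward learning, and their combination are instances of one merge, and this merge preserves a joint sub-Gaussian inequality. The guarantee for a sequence of evolving tasks therefore reduces to the guarantee for one task. The growth of the ESS follows from the scalar recursion that the same merge induces.

## Appendix A. Proof of Theorem 1

Fix a component, and write it in plain letters. Consider a block of consecutive tasks with current triples $(\tau_l,s_l,N_l)$ and errors $v_l=\tau_l-\tau_l^\infty$. Call the block *calibrated* if $s_l\le M^2/N_l$ for each of its tasks and
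$$\mathbb E\exp\Big(\sum a_lv_l+\sum b_lw_l\Big)\le\exp\Big(\frac{\kappa^2}2\Big(\sum a_l^2s_l+\sum b_l^2d_l^2\Big)\Big)\tag{7}$$
for all real $a_l,b_l$. The sums run over the tasks of the block and the changes between them.

**The original sequence is calibrated.** We have $s_l=\sigma_l^2/n_l\le M^2/n_l$. Given $\mathrm p_1,\dots,\mathrm p_k$, the $w_l$ are constants and the samples are independent. The conditional expectation of the exponential in (7) is therefore at most
$$\exp\Big(\frac{\kappa^2}{2}\sum a_l^2s_l\Big)\exp\Big(\sum b_lw_l\Big).$$
Averaging over the independent, centered, sub-Gaussian $w_l$ gives (7).

**Merging an end task preserves calibration.** Let $v',s',N'$ belong to the end task, $v,s,N$ to its neighbor, and $w,d$ to the change between them. Put $\theta=s/(s+s'+d^2)$. By (2), the merged task has
$$v^+=(1-\theta)v+\theta v'\pm\theta w,\qquad s^+=\frac{s(s'+d^2)}{s+s'+d^2}=(1-\theta)^2s+\theta^2s'+\theta^2d^2,\tag{8}$$
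with sign $-$ at the left end and $+$ at the right end. Hence (7) for the shorter block, with coefficient $a$ on $v^+$, is exactly (7) for the longer block with coefficients $(1-\theta)a,\ \theta a,\ \pm\theta a$ on $v,\ v',\ w$. Moreover,
$$\frac{M^2}{s^+}=\frac{M^2}{s}+\frac{M^2}{s'+d^2}\ge N+\Big(\frac1{N'}+\frac{\|\boldsymbol d^2\|_\infty}{M^2}\Big)^{-1}=N^+ .$$

**The remaining task satisfies (4).** After $k-1$ merges only task $j$ is left. Its triple $(\boldsymbol\tau,\boldsymbol s,N)=T_j^{\rightleftharpoons k}$ is calibrated in every component. Let $\boldsymbol\lambda=\sqrt{\boldsymbol s}$, so that $\|\boldsymbol\lambda\|_\infty\le M/\sqrt N$, and let $L=\sqrt{2\log(2m/\delta)}>1$. By (7) and Markov's inequality, each component satisfies
$$\mathbb P\{|v_j|>\kappa L\sqrt s\}\le2e^{-L^2/2}=\delta/m.$$
Thus $|\boldsymbol\tau-\boldsymbol\tau_j^\infty|\preceq\kappa L\boldsymbol\lambda$ with probability at least $1-\delta$.

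Write $\boldsymbol\mu=\boldsymbol\mu_j^\infty$. For each $x$, the positive parts of the numbers $\Phi(x,y)^{\mathrm T}\boldsymbol\mu-\varphi(\boldsymbol\mu)$, $y\in\mathcal Y$, sum to at most one by the definition of $\varphi$. Spreading the remaining mass uniformly gives a rule with $\mathrm h(y|x)\ge\Phi(x,y)^{\mathrm T}\boldsymbol\mu-\varphi(\boldsymbol\mu)$. Its loss under any $\mathrm p\in\mathcal U(\boldsymbol\tau,\boldsymbol\lambda)$ is at most $F(\boldsymbol\mu;\boldsymbol\tau,\boldsymbol\lambda)$. On the event above, (1) gives
$$R(\mathcal U_j^{\rightleftharpoons k})\le F(\boldsymbol\mu;\boldsymbol\tau,\boldsymbol\lambda)=R_j^\infty+(\boldsymbol\tau_j^\infty-\boldsymbol\tau)^{\mathrm T}\boldsymbol\mu+\boldsymbol\lambda^{\mathrm T}|\boldsymbol\mu|\le R_j^\infty+\frac{M(\kappa L+1)}{\sqrt N}\|\boldsymbol\mu\|_1,$$
which implies (4).

Finally, each merge adds $N'M^2/(M^2+N'\|\boldsymbol d^2\|_\infty)$ to the ESS. This is at least $G_j(N',\boldsymbol d)$ because $M^2\ge\|\boldsymbol\sigma_j^2\|_\infty$, so (5) holds. ∎

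## Appendix B. Proof of Theorem 2

The numbers $g_t$ satisfy
$$g_0=0,\qquad \frac1{g_{t+1}}=\gamma+\frac1{1+g_t}.\tag{9}$$
Indeed, with $q=1+\alpha$ and $Q=q^{2t+1}$ we have $\gamma=\alpha^2/q$, and
$$\gamma+\frac1{1+g_t}=\frac{\alpha^2}{q}+\frac{\alpha(Q+1)}{qQ-1}=\frac{\alpha(q^2Q+1)}{q^2Q-q}=\frac1{g_{t+1}}.$$
By (2) and (9), merging a task with ESS at least $n(1+g_t)$ adds at least $ng_{t+1}$ to the ESS of its neighbor. By induction, the $t$-th merge from either end adds at least $ng_t$. This proves (6).

The regimes follow from
$$\frac1{g_t}\le\frac1r+\gamma r\qquad\text{for all integers }1\le r\le t.\tag{10}$$
The right side is the usual trade-off between sampling error and drift for a window of $r$ tasks (cf. [10]). For $r=1$, (10) is immediate from (9). If it holds for $(r,t)$, then
$$\frac1{g_{t+1}}\le\gamma+\frac{1+\gamma r^2}{1+r}\le\frac1{r+1}+\gamma(r+1),$$
so it holds for $(r+1,t+1)$. It remains to choose $r$. The bounds claimed for $g_0$ are trivial, so let $t\ge1$.

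- If $\gamma<1/j^2$, take $r=\min\{t,j\}$. Then $1/g_t\le1/t+2/j$, that is, $g_t\ge jt/(j+2t)$. For $t=j-1$ this is at least $(j-1)/3$.
- If $1/j^2\le\gamma<1$ and $t\ge1/(2\sqrt\gamma)$, take $r=\lceil1/(2\sqrt\gamma)\rceil$. Then $r\sqrt\gamma\in[1/2,3/2]$, so $1/g_t\le5\sqrt\gamma/2$. This covers $t=j-1\ge j/2$. For smaller $t$, the choice $r=t$ gives $g_t\ge4t/5$.
- If $\gamma\ge1$, take $r=1$. Then $1/g_t\le2\gamma$. ∎

## Appendix C. Examples concerning the statements in [1]

The proofs above do not use this appendix. All examples have one instance, labels $y=\pm1$, and the single feature $\Phi=My$. For $0\le\lambda\le\tau\le M$ the minimax risk is $(M-\tau+\lambda)/(2M)$. When $\tau^\infty>0$ we can take $\mu^\infty=1/(2M)$.

**Sampling errors and changes can be dependent.** Take $M=1$, one sample per task, and $|\tau_l^\infty|<1$. Then $\tau_l^\infty=\operatorname{sign}(v_l)-v_l$, so $v_1$ and $v_2$ determine $w_2$.

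**The normalization by $M^2$ is needed.** Let $y=1$ surely in every task, and take $n_l=1$, $\sigma_l=d_l=M$, $\kappa=1$, and $\delta=1/2$. Then $R_j^\infty=0$ and $M^2/3\le s_j^{\rightleftharpoons k}\le M^2$, so $R(\mathcal U_j^{\rightleftharpoons k})\ge1/(2\sqrt3)$. Any ESS for which (4) holds is therefore at most $24\log4<34$. With $nd^2=M^2$ in place of $\gamma$, however, the closed form in (6) tends to $k$ as $M\to0$.

**The third regime needs $j<k$.** For $j=k$, the printed inequality $n_j^{\rightleftharpoons k}\ge n_j^{\rightharpoonup}+1/(3d^2)$ contradicts $n_k^{\rightleftharpoons k}=n_k^{\rightharpoonup}$.

**The intermediate inequality of the second regime can fail for $j<k$.** Take $M=\sigma_l=1$, $j=100$, $k=101$, $\gamma=10^{-4}$, $\kappa=10^4$, and $d_l=d=\sqrt{\gamma/n}$. All sample sizes are $n$, except $n_{99}=n^2$. Let $\tau_1^\infty=1/2$, and let the only nonzero change be $w_{100}=\kappa d\zeta$, where $\zeta$ is a standardized sum of $\lfloor\sqrt n\rfloor$ independent random signs. For large $n$, (5) and the printed inequality would give an ESS of at least $1.002/d^2$.

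On the other hand, $\tau_j^\infty-\tau_j^{\rightleftharpoons k}=cw_{100}-e$, where $e$ is a combination of sampling errors and
$$c\to\big(1+\gamma+\gamma/(1+\gamma)\big)^{-1}>1/1.0002\qquad\text{as }n\to\infty.$$
By (8), given the distributions, $e$ is centered with variance at most $s_j^{\rightleftharpoons k}\le2d^2$ for large $n$. Thus $|e|\le2d$ with conditional probability at least $1/2$. For fixed $L=\sqrt{2\log(2/\delta)}\ge2$, the bound (4) with that ESS then fails with probability at least
$$\tfrac12\,\mathbb P\{\zeta>0.9995L\}-o(1).$$
Since $\zeta$ tends in law to a standard normal variable, this exceeds $\delta=2e^{-L^2/2}$ when first $L$ and then $n$ are taken large enough.
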